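\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Symmetric Inexact Model: Optimal Complexity for\\
Variational Inequalities under Local Relative Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stonyakin et al.\ proved that Mirror Prox solves a monotone variational
inequality in $O(LD/\e)$ steps if an inexact model of the operator satisfies a
global three-point inequality. Here $L$ is the constant of that inequality and
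$D$ is the Bregman radius of the feasible set. We obtain this rate for a
strictly larger class of models, with an arbitrary convex prox-function. For
smooth operators the new assumption is equivalent to a pointwise bound on the
Jacobian in the Hessian norm of the prox-function. We show that the
deterministic oracle complexity under this local bound is
$\Theta(LD/\e+\log^*(G/(LD)))$, where $G$ is the initial gap and $\log^*$ is
the iterated logarithm. The earlier Mirror Prox estimates are unbounded on this
class, whichever prox-function is used in them. Our method calls the model once
per iteration, covers composite problems and has a universal version.
\end{abstract}

\section{Introduction}

Let $g$ be a monotone operator on a convex compact set $Q$. To solve the
corresponding variational inequality (VI) with accuracy $\e$ means to find
$w\in Q$ such that
\begin{equation}\label{VI}
\max_{u\in Q}\la g(u),w-u\ra\le\e .
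\end{equation}
Let $V[y](x)$ be the Bregman divergence of a convex prox-function $d$, let
$z_0$ be the starting point, and put $D=\max_{u\in Q}V[z_0](u)$. Stonyakin et
al.~\cite{source} replace $\la g(y),x-y\ra$ by an abstract $\delta$-monotone
model $\psi_\delta(x,y)$, convex in $x$. Their main result on VI
\cite[Section~3]{source} states that if for all $x,y,z$
\begin{equation}\label{old}
\psi_\delta(x,y)-\psi_\delta(x,z)-\psi_\delta(z,y)
\le L\big(V[z](x)+V[y](z)\big)+\delta ,
\end{equation}
then $N$ iterations of a generalization of Mirror Prox \cite{nem04} give
accuracy $2LD/N+2\delta$. The order of this estimate is optimal
\cite{nem92,ox}, so the room for improvement lies in the
hypothesis~\eqref{old}.

For operators, \eqref{old} was later studied under the name of relative
Lipschitzness \cite{cst}; see also \cite{vb} for a version without a mirror
map. The weakest condition of this type known to us is that of Jambulapati and
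Tian \cite{jt}. They add $LV[y](x)$ to the right-hand side (for operators, with
$\delta=0$), and in this way also cover the area convexity of Sherman
\cite{sherman}.

These conditions concern triples of distant points. In minimization, by
contrast, relative smoothness is equivalent to the pointwise inequality
$\nabla^2f\preceq L\nabla^2d$ \cite{bbt,lfn}. Its counterpart for an operator
is
\begin{equation}\label{local}
|\la\nabla g(x)a,b\ra|\le L\|a\|_x\|b\|_x,
\qquad\text{where }\|a\|_x^2=\la\nabla^2d(x)a,a\ra .
\end{equation}
Condition \eqref{local} is known to give the rate $1/N$ for gradient fields
\cite{bbt,lfn} and for bilinear games \cite{sherman}. We know of no such result
for general monotone operators and general $d$. Local norms are also used in
\cite{abm}, but the assumptions there are global inequalities for both $g$
and~$d$.

Our \textbf{first goal} is to find the class of models that corresponds to
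\eqref{local}. We add both $LV[y](x)$ and $LV[z](y)$ to the right-hand side of
\eqref{old}. For smooth operators the resulting condition is equivalent to
\eqref{local} up to absolute constants, for every twice continuously
differentiable convex $d$ (Theorem~\ref{th:local}). The enlargement is strict.
In Example~\ref{ex:sep} the estimates of \cite{source,cst,jt} are worse than
ours by an arbitrarily large factor, even with the best prox-function for them.

Our \textbf{second goal} is to prove the estimate $O(LD/N+\delta)$ for the
enlarged class (Theorem~\ref{th:main}). The difficulty is the backward
divergence $V[z](y)$. It can be arbitrarily larger than $V[y](z)$, and nothing
in the Mirror Prox analysis compensates for it. We use an optimistic dual
averaging scheme with an overweighted prediction,\footnote{Reusing the previous
operator value goes back to Popov \cite{popov}. The dual averaging forms of
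extrapolation are from \cite{nes07,rs}. An extrapolation longer than the update
appears in \cite{sherman,mop,jt}. Our contribution to the method is its
analysis under the weaker condition and its warm-up.} preceded by a very short
warm-up.

Our \textbf{third goal} is to keep the universality, in the sense of
\cite{nes15}, of the method of \cite{source}. Corollary~\ref{cor:univ} does
this without knowledge of $L$, of $\delta$ or of the H\"older exponent.

Our \textbf{fourth goal} is to find the exact order of complexity under
\eqref{local}. With $G=\max_{u\in Q}\la g(z_0),z_0-u\ra$, it is
\begin{equation}\label{complexity}
\Theta\Big(\frac{LD}{\e}+\log^*\frac{G}{LD}\Big)
\end{equation}
(Theorem~\ref{th:lower}). The second term is the cost of the warm-up. It is at
most $5$ when $G/(LD)\le2^{65536}$, but no deterministic method can avoid it.

\section{Symmetric Inexact Model for Variational Inequalities}

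\subsection{Definitions and Examples}

Let $Q$ be a convex compact subset of a finite-dimensional space, and let $d$
be convex and continuous on $Q$. We do not assume strong convexity. To allow
functions such as the entropy, we require $d$ to be differentiable only on a
nonempty set $Q^\circ\subseteq Q$ such that $ty+(1-t)x\in Q^\circ$ for
$y\in Q^\circ$, $x\in Q$, $t\in(0,1]$. Both $Q$ and its relative interior have
this property. For $x\in Q$ and $y,z\in Q^\circ$ put
\begin{align*}
V[y](x)&=d(x)-d(y)-\la\nabla d(y),x-y\ra,\\
W(x;y,z)&=V[y](x)+V[z](x)+V[y](z)+V[z](y).
\end{align*}
Let $\tau_0=1$, $\tau_{i+1}=2^{\tau_i}$ and
$\log^*a=\min\{i\ge0:\tau_i\ge a\}$.

\begin{definition}\label{def}
Let $L>0$ and $\delta\ge0$. A function $\psi_\delta:Q\times Q^\circ\to\R$ is a
\emph{symmetric $(\delta,L)$-model} if for all $x\in Q$ and $y,z\in Q^\circ$:
\begin{enumerate}
\item[(i)] $\psi_\delta(\cdot,y)$ is convex;
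\item[(ii)] $\psi_\delta(y,y)=0$;
\item[(iii)] $\psi_\delta(y,z)+\psi_\delta(z,y)\le\delta$;
\item[(iv)] the \emph{defect}
$\theta(x;y,z):=\psi_\delta(x,y)-\psi_\delta(x,z)-\psi_\delta(z,y)$ satisfies
\[
\theta(x;y,z)\le LW(x;y,z)+\delta .
\]
\end{enumerate}
\end{definition}

Items (i)--(iii) are those of \cite{source}, and (iv) is weaker than
\eqref{old}. So every $(\delta,L)$-model for VI in the sense of \cite{source}
is a symmetric $(\delta,L)$-model. The name refers to the symmetry of $W$ in
$y$ and $z$.

The basic case is a composite VI with a monotone operator $g$ and a convex
function $h:Q\to\R$:
\begin{equation}\label{composite}
\psi_\delta(x,y)=\la g(y),x-y\ra+h(x)-h(y),\qquad
\theta(x;y,z)=\la g(y)-g(z),x-z\ra .
\end{equation}
In \eqref{local} the vectors $a,b$ are always parallel to the affine hull of
$Q$.

\begin{theorem}\label{th:local}
Let $g\in C^1(Q^\circ)$ be monotone and let $d\in C^2(Q^\circ)$.
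\begin{enumerate}
\item[(a)] If \eqref{local} holds on $Q^\circ$, then \eqref{composite} is a
symmetric $(0,72L)$-model.
\item[(b)] If \eqref{composite} is a symmetric $(0,L)$-model, then
\eqref{local} holds with constant $4L$ on the relative interior of $Q$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:local}. The first example shows that part (a)
fails without the term $V[z](y)$.

\begin{example}[\textbf{Logarithmic interaction}]\label{ex:sep}
For $K\ge1$ and $c\in\R^2$ let
\[
Q=[-\sqrt K,\sqrt K]\times[e^{-K},1],\quad d(t,s)=\tfrac12t^2-\ln s,\quad
g(t,s)=(t+\ln s,\,-1/s)+c,
\]
and $z_0=(0,1)$. At every point,
$(\nabla^2d)^{-1/2}\,\nabla g\,(\nabla^2d)^{-1/2}
=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$.
Hence $g$ is monotone and \eqref{local} holds with $L=2$. Also $D\le3K/2$, so
$LD\le3K$.

Now take \emph{any} prox-function $d'$ with divergence $V'$, any starting point
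$y$, and $D'=\max_uV'[y](u)$. Suppose that for all $x,z$
\[
\theta(x;y,z)\le L'\big(V'[z](x)+V'[y](z)+V'[y](x)\big)+\delta .
\]
Each of the conditions of \cite{source,cst,jt} implies this. Put $z=(0,s)$ and
$x_\pm=(\pm\sqrt K,s)$, where $e^{-K}<s<1$. Then
\[
V'[z](x_+)+V'[z](x_-)=V'[y](x_+)+V'[y](x_-)-2V'[y](z)\le2D',
\]
and therefore $\sqrt K\,|g_1(y)-c_1-\ln s|\le4L'D'+\delta$. Since $\ln s$
ranges over an interval of length $K$,
\[
8L'D'+2\delta\ge K^{3/2}.
\]
Thus the earlier estimates give at best the order $K^{3/2}/N$, while
Theorem~\ref{th:main} gives $K/N$. For $c=(0,2)$ we have $G\le1$. After
rescaling $d$ and $g$, it follows that the earlier estimates are unbounded on
the class \eqref{local} with fixed bounds $L$, $D$ and $G$.
\end{example}

\begin{example}[\textbf{Relatively smooth saddle-point problems}]
Let $f(u,v)$ be a convex-concave $C^2$ function on $Q_1\times Q_2$, and let
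$d(u,v)=d_1(u)+d_2(v)$ be $C^2$. Suppose that $Ld+f$ and $Ld-f$ are convex,
which is the two-sided relative smoothness of \cite{bstv}. Then
$|\la\nabla^2f(x)a,b\ra|\le L\|a\|_x\|b\|_x$. A change of sign in the second
block of $b$ preserves $\|b\|_x$. Hence $g=(\nabla_uf,-\nabla_vf)$ satisfies
\eqref{local}.
\end{example}

\begin{example}[\textbf{Maximum of smooth functions on a cube}]
Consider $\min_{x\in[-1,1]^n}\max_{i\le m}f_i(x)$ with convex $f_i\in C^2$.
Assume that $|\partial_jf_i|\le A_{ij}$,
$\nabla^2f_i\preceq\operatorname{diag}(A_{i1},\dots,A_{in})$ and
$\sum_jA_{ij}\le1$. On the product of the cube and the unit simplex take
\[
g(x,p)=\Big(\sum_ip_i\nabla f_i(x),\ -(f_i(x))_{i\le m}\Big),\qquad
d(x,p)=\sum_{i,j}p_iA_{ij}x_j^2+5\sum_ip_i\ln p_i .
\]
This prox-function was designed in \cite{sherman} for affine $f_i$. For a
direction $(a,q)$ put $\alpha^2=\sum_{i,j}p_iA_{ij}a_j^2$ and
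$\gamma^2=\sum_iq_i^2/p_i$. By the Cauchy--Schwarz inequality,
$\sum_{i,j}|q_i|A_{ij}|a_j|\le\alpha\gamma$. Hence
\[
\|(a,q)\|_{(x,p)}^2\ge2\alpha^2-4\alpha\gamma+5\gamma^2\ge\alpha^2+\gamma^2 .
\]
The bilinear form of $\nabla g$ on two directions is at most
$\alpha\alpha'+\gamma\alpha'+\alpha\gamma'$ in absolute value. So
\eqref{local} holds with $L=2$. Starting from $x=0$ and uniform $p$, we have
$D\le1+5\ln m$, which does not depend on $n$.
\end{example}

\subsection{Optimistic Method with Symmetric Inexact Model}

Fix $z_0\in Q^\circ$ and put
\[
D=\max_{u\in Q}V[z_0](u),\qquad G=\sup_{u\in Q}\big(-\psi_\delta(u,z_0)\big).
\]
We assume that $D>0$ and, as usual, that the auxiliary problems below have
solutions in $Q^\circ$ and are solved exactly.

\begin{algorithm}[ht]
\caption{Optimistic method with a symmetric $(\delta,L)$-model}\label{alg}
\begin{algorithmic}[1]
\REQUIRE starting point $z_0$, parameter $\beta>0$, integers $T\ge0$, $N\ge1$.
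\STATE Set $v_0=z_0$.
\FOR{$j=1,\dots,T$ (warm-up)}
\STATE $\displaystyle v_j=\argmin_{x\in Q}\Big\{\beta V[z_0](x)
+\frac{3}{\tau_{T+1-j}}\,\psi_\delta(x,v_{j-1})\Big\}$.
\ENDFOR
\STATE Set $w_0=v_T$.
\FOR{$k=1,\dots,N$}
\STATE $\displaystyle w_k=\argmin_{x\in Q}\Big\{\beta V[z_0](x)
+2\sum_{i=1}^{k-1}\psi_\delta(x,w_i)+3\psi_\delta(x,w_{k-1})\Big\}$.
\ENDFOR
\ENSURE $\displaystyle\widehat w_N=\frac1N\sum_{k=1}^Nw_k$ and
$\displaystyle E_N=\frac1{2N}\Big(\beta D-\min_{x\in Q}\Big\{\beta V[z_0](x)
+2\sum_{k=1}^N\psi_\delta(x,w_k)\Big\}\Big)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} makes $T+N+1$ calls to the model. For the model
\eqref{composite}, each auxiliary problem is an ordinary composite prox step.
The number $E_N$ is a computable certificate. Its definition and properties
(i), (iii) give, for any $\beta$ and $T$,
\begin{equation}\label{cert}
\max_{u\in Q}\Big(-\frac1N\sum_{k=1}^N\psi_\delta(u,w_k)\Big)\le E_N,\qquad
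\sup_{u\in Q^\circ}\psi_\delta(\widehat w_N,u)\le E_N+\delta .
\end{equation}
These are the two accuracy measures estimated in \cite{source}. For a
saddle-point problem the first one bounds the duality gap at $\widehat w_N$.

\begin{theorem}\label{th:main}
Let $\psi_\delta$ be a symmetric $(\delta,L)$-model and let $\beta\ge152L$.
\begin{enumerate}
\item[(a)] If $T\ge\log^*\frac{G}{\beta D}$, then Algorithm~\ref{alg} satisfies
\eqref{cert} with
\[
E_N\le\frac{2\beta D}{N}+27\delta .
\]
\item[(b)] If $T=0$, then for every $u\in Q$
\[
-\frac1N\sum_{k=1}^N\psi_\delta(u,w_k)\le\frac{\beta V[z_0](u)+2G}{2N}+19\delta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
In the usual optimistic method the prediction has the same weight as each past
model. Here the weights are $3$ and $2$. The excess leaves a surplus
$-\psi_\delta(w_{k+1},w_k)$ in the potential at each step. Up to the defect,
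this surplus dominates both $V[w_k](w_{k+1})$ and $V[w_{k+1}](w_k)$. The step
from $w_0$ to $w_1$ has no surplus, which is the reason for the warm-up.
\end{remark}

\begin{remark}
The proof of part (b) uses neither the compactness of $Q$ nor the finiteness of
$D$. It therefore applies to barrier prox-functions as well.
\end{remark}

\subsection{Universal Method with Symmetric Inexact Model}

Given $\e>0$, put $T=\log^*(4G/\e)$. For $N=T+1,\,2(T+1),\,4(T+1),\dots$ run
Algorithm~\ref{alg} with $\beta=\e N/(4D)$, and stop as soon as $E_N\le\e$.
This procedure uses neither $L$ nor $\delta$.

\begin{corollary}\label{cor:univ}
If $\psi_\delta$ is a symmetric $(\delta,L)$-model with $\delta\le\e/54$, the
procedure stops after $O(1+LD/\e+\log^*(G/\e))$ calls to the model. In
particular, suppose that the model \eqref{composite} satisfies
$\theta\le L_\nu W^{(1+\nu)/2}$ with $L_\nu\in(0,\infty]$, $\nu\in[0,1]$. Then
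the number of calls is
\[
O\Big(1+D\inf_{\nu\in[0,1]}\Big(\frac{L_\nu}{\e}\Big)^{\frac2{1+\nu}}
+\log^*\frac G\e\Big).
\]
\end{corollary}

\begin{proof}
In every run $\beta D\ge\e/4$, so $T\ge\log^*(G/(\beta D))$. If
$N\ge608LD/\e$, then $\beta\ge152L$, and Theorem~\ref{th:main} gives
$E_N\le\e/2+27\delta\le\e$. So the last run has
$N\le\max\{T+1,\,1216LD/\e\}$. Each run makes at most $2N$ calls, and these
bounds form a geometric progression.

For the second claim take $\delta=\e/54$ and
$L=L_\nu^{2/(1+\nu)}\delta^{-(1-\nu)/(1+\nu)}$. Then
$L_\nu W^{(1+\nu)/2}=(LW)^{(1+\nu)/2}\delta^{(1-\nu)/2}\le LW+\delta$.
\end{proof}

If $d$ is $1$-strongly convex and $g$ is H\"older continuous with exponent
$\nu$ and constant $M_\nu$ in the same norm, one can take $L_\nu=\sqrt2M_\nu$.
This is the case treated by the universal method of \cite{source}.

\section{Lower Bound for Locally Smooth Variational Inequalities}

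A \emph{set-up} is a triple $(Q,d,z_0)$, of any dimension, with $d$ of class
$C^2$ on $Q^\circ=Q$ and $\max_uV[z_0](u)\le D$. An operator $g\in C^1(Q)$ is
\emph{admissible} if it is monotone, satisfies \eqref{local}, and
$\max_u\la g(z_0),z_0-u\ra\le G$. A method knows the set-up and the numbers
$L,D,G,\e$, and may evaluate $g$ at any points of $Q$. Let
$\mathcal N(\e,L,D,G)$ be the least $N$ such that, for every set-up, some
deterministic method attains \eqref{VI} for all admissible operators with at
most $N$ evaluations.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ such that, whenever $0<2\e\le LD\le G$,
\[
c\Big(\frac{LD}\e+\log^*\frac G{LD}\Big)\le\mathcal N(\e,L,D,G)
\le C\Big(\frac{LD}\e+\log^*\frac G{LD}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The term $LD/\e$ in the lower bound
is classical. The second term comes from a chain of interactions like the one
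in Example~\ref{ex:sep}. A force of size about $e^K$ presses one block against
the boundary, and this creates a force of size about $\sqrt K$ on the next
block. Each evaluation of $g$ reveals one link of the chain.

\section{Concluding remarks}

Firstly, for smooth operators and $\delta=0$, Definition~\ref{def} cannot be
widened by adding more divergences. If $V[x](y)$ and $V[x](z)$ are included in
$W$, the Taylor expansion in Appendix~\ref{app:local} still gives
\eqref{local} with a constant $O(L)$.

Secondly, the wider class has a price. Our absolute constants are larger than
those of \cite{source}, and we have not optimized them. For models more general
than \eqref{composite}, our auxiliary problems contain the sum of the past
models, whereas those of \cite{source} contain a single model.

Finally, Theorem~\ref{th:lower} concerns deterministic methods and the worst
prox-function. For a particular prox-function the warm-up may be unnecessary.

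\begin{thebibliography}{99}\small
\bibitem{ao} J.~M. Aguirre, D.~M. Ostrovskii. Entropy-smooth convex
optimization cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem{abm} K. Antonakopoulos, E.~V. Belmega, P. Mertikopoulos. An adaptive
Mirror-Prox method for variational inequalities with singular operators.
NeurIPS, 2019.
\bibitem{bbt} H.~H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond
Lipschitz gradient continuity: first-order methods revisited and applications.
Math. Oper. Res. 42, 2017.
\bibitem{bstv} J. Bolte, S. Sabach, M. Teboulle, Y. Vaisbourd. First order
methods beyond convexity and Lipschitz gradient continuity with applications to
quadratic inverse problems. SIAM J. Optim. 28, 2018.
\bibitem{ct} G. Chen, M. Teboulle. Convergence analysis of a proximal-like
minimization algorithm using Bregman functions. SIAM J. Optim. 3, 1993.
\bibitem{cst} M.~B. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in
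extragradient methods and a direct recipe for acceleration. ITCS, 2021.
\bibitem{jt} A. Jambulapati, K. Tian. Revisiting area convexity: faster
box-simplex games and spectrahedral generalizations. NeurIPS, 2023.
\bibitem{lfn} H. Lu, R.~M. Freund, Yu. Nesterov. Relatively smooth convex
optimization by first-order methods, and applications. SIAM J. Optim. 28, 2018.
\bibitem{mop} A. Mokhtari, A. Ozdaglar, S. Pattathil. A unified analysis of
extra-gradient and optimistic gradient methods for saddle point problems:
proximal point approach. AISTATS, 2020.
\bibitem{nem92} A. Nemirovsky. Information-based complexity of linear operator
equations. J. Complexity 8, 1992.
\bibitem{nem04} A. Nemirovski. Prox-method with rate of convergence $O(1/t)$
for variational inequalities with Lipschitz continuous monotone operators and
smooth convex-concave saddle point problems. SIAM J. Optim. 15, 2004.
\bibitem{nes07} Yu. Nesterov. Dual extrapolation and its applications to
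solving variational inequalities and related problems. Math. Program. 109,
2007.
\bibitem{nes15} Yu. Nesterov. Universal gradient methods for convex
optimization problems. Math. Program. 152, 2015.
\bibitem{ox} Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods
for convex-concave bilinear saddle-point problems. Math. Program. 185, 2021.
\bibitem{popov} L.~D. Popov. A modification of the Arrow--Hurwicz method for
search of saddle points. Math. Notes 28, 1980.
\bibitem{rs} A. Rakhlin, K. Sridharan. Online learning with predictable
sequences. COLT, 2013.
\bibitem{sherman} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and
undirected multicommodity flow. STOC, 2017.
\bibitem{source} F. Stonyakin, A. Gasnikov, A. Tyurin, D. Pasechnyuk,
A. Agafonov, P. Dvurechensky, D. Dvinskikh, A. Kroshnin, V. Piskunova. Inexact
model: a framework for optimization and variational inequalities. arXiv
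preprint, 2019.
\bibitem{vb} A. Vyas, B. Bullins. Mirror-free proximal methods.
arXiv:2603.20918, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:local}}\label{app:local}

\paragraph{Part (a).} Properties (i)--(iii) are immediate. Fix $x\in Q$ and
$y,z\in Q^\circ$, and write $W=W(x;y,z)$. By convexity, $V[y](\cdot)$ and
$V[z](\cdot)$ take values in $[0,W]$ on the triangle with vertices $x,y,z$. We
apply \eqref{local} on a parallelogram inside this triangle and then pass to
the vertices $y,z$ along segments.

For $\sigma,r\ge0$ with $\sigma+r\le1$ put
\[
p(\sigma,r)=z+\sigma(y-z)+r(x-z),\qquad \phi(\sigma,r)=V[z](p(\sigma,r)).
\]
The function $\phi$ is convex and $0\le\phi\le(\sigma+r)W$. Let
$I=[\frac16,\frac13]$. For $\sigma\in I$, convexity gives
\[
\partial_r\phi(\sigma,\tfrac13)\le3\phi(\sigma,\tfrac23)\le3W,\qquad
\partial_r\phi(\sigma,\tfrac16)\ge-6\phi(\sigma,0)\ge-2W .
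\]
The same holds with $\sigma$ and $r$ interchanged. Hence
\begin{equation}\label{hess}
\int_I\|x-z\|^2_{p(\sigma,r)}\,dr\le5W\quad(\sigma\in I),\qquad
\int_I\|y-z\|^2_{p(\sigma,r)}\,d\sigma\le5W\quad(r\in I).
\end{equation}

For $q,q'\in Q^\circ$ let $m(q,q')=\la g(q')-g(q),q'-q\ra\ge0$. Integrating
\eqref{local} along the segment, we get
\[
m(q,q')\le L\la\nabla d(q')-\nabla d(q),q'-q\ra
=L\,\frac{d}{dt}V[q]\big(q+t(q'-q)\big)\Big|_{t=1}.
\]
Fix $\sigma\in I$ and put $p=p(\sigma,\frac16)$, $p'=p(\sigma,\frac13)$. The
point $z+t(p'-z)$ lies in the triangle for $0\le t\le\frac32$. The point
$y+t(p-y)$ lies in it for $0\le t\le\frac65$. A convex function with values in
$[0,W]$ on $[0,1+s]$ has derivative at most $W/s$ at $t=1$. Therefore
\begin{equation}\label{rays}
m(z,p')\le2LW,\qquad m(y,p)\le5LW .
\end{equation}

For every $q\in Q^\circ$ we have the identity
\[
\la g(y)-g(z),q-z\ra=\la g(q)-g(y),z-y\ra+m(z,q)-m(y,q).
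\]
Subtract it at $q=p$ from the same identity at $q=p'$. Using
$p'-p=\frac16(x-z)$, $m\ge0$, \eqref{rays} and \eqref{local}, we obtain
\[
\tfrac16\theta(x;y,z)\le\la g(p')-g(p),z-y\ra+7LW
\le\frac L2\int_I\big(\|x-z\|^2_{p(\sigma,r)}+\|y-z\|^2_{p(\sigma,r)}\big)dr+7LW .
\]
Average over $\sigma\in I$. By \eqref{hess}, the integral term has average at
most $5LW$. Thus $\theta(x;y,z)\le72LW$.

\paragraph{Part (b).} Let $z$ be in the relative interior, and put $y=z+ta$,
$x=z+tb$. Divide (iv) by $t^2$ and let $t\to0$. This gives
\[
\la\nabla g(z)a,b\ra
\le L\big(\tfrac12\|a-b\|_z^2+\tfrac12\|b\|_z^2+\|a\|_z^2\big)
\le2L\big(\|a\|_z^2+\|b\|_z^2\big).
\]
Replace $(a,b)$ by $(\pm sa,b/s)$ and take the infimum over $s>0$. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We write $\psi$ for $\psi_\delta$. We also replace $d$ by $V[z_0](\cdot)$,
which does not change the divergence. Then $d(z_0)=0$ and $0\le d\le D$. Two
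facts are used throughout.

First, let $w\in Q^\circ$ minimize $H=\beta d+\phi$ over $Q$, with $\phi$
convex. Then, as in \cite{ct},
\begin{equation}\label{three}
H(x)-H(w)\ge\beta V[w](x)\qquad\forall x\in Q .
\end{equation}
Indeed, for $x_t=w+t(x-w)$ we have
$\phi(x)-\phi(w)\ge(\phi(x_t)-\phi(w))/t\ge-\beta(d(x_t)-d(w))/t$, and we let
$t\downarrow0$.

Second, (iii) gives
$\theta(x;y,z)+\theta(x;z,y)=-\psi(z,y)-\psi(y,z)\ge-\delta$. With (iv) and the
symmetry of $W$, this yields $|\theta|\le LW+2\delta$. Since $\beta\ge152L$,
\begin{equation}\label{two}
M|\theta(x;y,z)|\le\beta W(x;y,z)+2M\delta\qquad\text{for all }0<M\le152 .
\end{equation}

For the main loop we use the following notation:
\begin{gather*}
\psi_k=\psi(\cdot,w_k),\qquad
H_k=\beta d+2\sum_{i=1}^{k-1}\psi_i+3\psi_{k-1},\qquad
b_k=H_k-H_k(w_k),\\
a_k=-\psi_k(w_{k+1}),\qquad
\theta_k=\theta(\cdot\,;w_{k-1},w_k)=\psi_{k-1}-\psi_k+a_{k-1},\qquad
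C_k=b_k-\psi_k .
\end{gather*}
Note that $b_k\ge\beta V[w_k](\cdot)\ge0$ by \eqref{three}, and that $\psi_k$,
$\theta_k$, $b_k$ and $C_k$ all vanish at $w_k$.

The proof consists of three lemmas. The first shows that a bound on the initial
defect propagates along the whole trajectory.

\begin{lemma}\label{lem:main}
Suppose that $18|\theta_1(x)|\le C_1(x)+\lambda_1$ for all $x\in Q$. Then
\[
\beta d(u)+2\sum_{k=1}^N\psi_k(u)\ge-\lambda_1-38(N-1)\delta\qquad\forall u\in Q .
\]
\end{lemma}

\begin{proof}
For $1\le k<N$ define
\[
c_k=C_k(w_{k+1})=b_k(w_{k+1})+a_k,\qquad
\lambda_{k+1}=\tfrac23c_k+\tfrac14\lambda_k+38\delta .
\]
We prove by induction that for $1\le k\le N$
\begin{equation}\label{inv}
18|\theta_k(x)|\le C_k(x)+\lambda_k\qquad\forall x\in Q .
\end{equation}
Assume \eqref{inv} for some $k<N$. Taking $x=w_k$ and $x=w_{k+1}$, we get
$\lambda_k\ge0$ and $c_k+\lambda_k\ge0$. By the definitions,
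\begin{equation}\label{incr}
H_{k+1}-H_k=2\psi_k-3\theta_k+3a_{k-1}.
\end{equation}
Comparing the values of \eqref{incr} at $x$ and at $w_k$ gives
\begin{equation}\label{ident}
b_k(x)+b_{k+1}(w_k)=b_{k+1}(x)-2\psi_k(x)+3\theta_k(x).
\end{equation}
Fix $x$ and put
\[
X=b_k(x)+b_{k+1}(x)+b_k(w_{k+1})+b_{k+1}(w_k)\ge\beta W(x;w_k,w_{k+1}).
\]
All four terms of $X$ are nonnegative. By \eqref{ident} and
$\psi_k=\psi_{k+1}+\theta_{k+1}-a_k$,
\begin{equation}\label{X}
X=2C_{k+1}(x)-2\theta_{k+1}(x)+3\theta_k(x)+a_k+c_k .
\end{equation}
We estimate the terms $3\theta_k(x)$ and $a_k$. By \eqref{ident},
\[
2C_k(x)=3b_k(x)+b_{k+1}(w_k)-b_{k+1}(x)-3\theta_k(x)\le3X-3\theta_k(x).
\]
If $\theta_k(x)\ge0$, this and \eqref{inv} give
\[
3\theta_k(x)\le\tfrac14X+\tfrac16\lambda_k .
\]
If $\theta_k(x)<0$, the same bound is trivial. Next, \eqref{ident} at the point
$w_{k+1}$ reads $b_k(w_{k+1})+b_{k+1}(w_k)=2a_k+3\theta_k(w_{k+1})$. With
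\eqref{inv} at $w_{k+1}$, it gives
\[
a_k\le\tfrac12X+\tfrac1{12}(c_k+\lambda_k).
\]
Substitute both estimates into \eqref{X} and solve for $X$:
\[
X\le8C_{k+1}(x)+8|\theta_{k+1}(x)|+\tfrac{13}3c_k+\lambda_k
\le8C_{k+1}(x)+8|\theta_{k+1}(x)|+\tfrac{16}3c_k+2\lambda_k .
\]
The last step used $c_k+\lambda_k\ge0$. By \eqref{two},
$152|\theta_{k+1}(x)|\le X+304\delta$. Hence
$144|\theta_{k+1}(x)|\le8C_{k+1}(x)+8\lambda_{k+1}$, which is \eqref{inv} for
$k+1$.

Now consider the potential $P_k=H_k(w_k)+3a_{k-1}$. We have
$P_1=\beta d(w_1)\ge0$. Evaluating \eqref{incr} at $w_{k+1}$ and using
\eqref{inv}, we get
\[
P_{k+1}=P_k+c_k-3\theta_k(w_{k+1})\ge P_k+\tfrac56c_k-\tfrac16\lambda_k .
\]
Therefore
\[
P_{k+1}-\lambda_{k+1}
\ge P_k-\lambda_k+\tfrac16(c_k+\lambda_k)+\tfrac5{12}\lambda_k-38\delta
\ge P_k-\lambda_k-38\delta ,
\]
and so $P_N-\lambda_N\ge-\lambda_1-38(N-1)\delta$. Finally, by \eqref{inv},
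\begin{align*}
\beta d(u)+2\sum_{k=1}^N\psi_k(u)&=H_N(u)+2\psi_N(u)-3\psi_{N-1}(u)\\
&=P_N+C_N(u)-3\theta_N(u)\ge P_N-\lambda_N .\qedhere
\end{align*}
\end{proof}

The second lemma improves (iv). It shows that the backward divergence $V[z](y)$
affects the defect only logarithmically.

\begin{lemma}\label{lem:log}
For all $x\in Q$, $y,z\in Q^\circ$ and every integer $m\ge1$,
\[
\theta(x;y,z)\le\tfrac32L\big(V[y](x)+V[y](z)+V[z](x)\big)
+2^{-m}LV[z](y)+m(16LD+4\delta).
\]
\end{lemma}

\begin{proof}
For $q\in Q^\circ$ put $A(q)=\psi(x,q)-\psi(z,q)$, so that
$A(q)-A(z)=\theta(x;q,z)$. By (iii) and (iv), for $q,q'\in Q^\circ$,
\begin{align}
A(q)-A(q')&=\theta(x;q,q')+\theta(z;q',q)+\psi(q',q)+\psi(q,q')\notag\\
&\le L\big(W(x;q,q')+W(z;q,q')\big)+3\delta .\label{A}
\end{align}
If $q=\sum_i\mu_iu_i\in Q^\circ$ is a convex combination of points of $Q$, then
\begin{equation}\label{jensen}
\sum_i\mu_iV[q](u_i)=\sum_i\mu_id(u_i)-d(q)\le D .
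\end{equation}
Let $q_j=2^{-j}y+(1-2^{-j})\frac{x+z}2\in Q^\circ$ for $j\ge0$, so that
$q_0=y$. We apply \eqref{jensen} three times.
\begin{itemize}
\item For $j\ge1$ the weights of $x$ and $z$ in $q_j$ are at least $\frac14$.
So $V[q_j](x)+V[q_j](z)\le4D$.
\item For $j\ge0$ we have $q_{j+1}=\frac12q_j+\frac12\cdot\frac{x+z}2$. So
$V[q_{j+1}](q_j)\le2D$.
\item For $j\ge1$ we have $q_j=\frac23q_{j+1}+\frac13q_{j-1}$. So
$V[q_j](q_{j+1})\le2D$.
\end{itemize}
Convexity also gives $V[y](q_1)\le\frac14(V[y](x)+V[y](z))$ and
$V[z](q_m)\le2^{-m}V[z](y)+\frac12V[z](x)$. We use \eqref{A} in the first two
lines below and (iv) in the third:
\begin{align*}
A(y)-A(q_1)&\le\tfrac32L\big(V[y](x)+V[y](z)\big)+8LD+3\delta,\\
A(q_j)-A(q_{j+1})&\le16LD+3\delta\qquad(1\le j<m),\\
A(q_m)-A(z)&\le\tfrac32LV[z](x)+2^{-m}LV[z](y)+4LD+\delta .
\end{align*}
The left-hand sides add up to $A(y)-A(z)=\theta(x;y,z)$.
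\end{proof}

The third lemma describes the result of the warm-up.

\begin{lemma}\label{lem:warm}
Let $T\ge\log^*\frac G{\beta D}$ and $\Delta=4\beta D+32\delta$. Then
$\beta W(x;w_0,w_1)\le3b_1(x)+2\Delta$ for all $x\in Q$.
\end{lemma}

\begin{proof}
Put $v_{T+1}=w_1$ and $s_j=1/\tau_{T+1-j}$ for $0\le j\le T+1$. Put
$t_j=s_j/s_{j+1}\le1$ for $0\le j\le T$. For $1\le j\le T+1$ the point $v_j$
minimizes $\hat H_j=\beta d+3s_j\psi(\cdot,v_{j-1})$. Let
$\hat b_j=\hat H_j-\hat H_j(v_j)\ge\beta V[v_j](\cdot)$, and note that
$\hat b_{T+1}=b_1$. We prove by induction that for $0\le j\le T$
\begin{equation}\label{warm}
\beta V[v_j](x)+t_j\beta V[v_{j+1}](v_j)\le2\hat b_{j+1}(x)+\Delta
\qquad\forall x\in Q .
\end{equation}

For $j=0$ the first term is at most $\beta D$. The second is at most
$t_0\hat b_1(z_0)\le3s_0G\le3\beta D$, because $\tau_{T+1}\ge G/(\beta D)$.

Let $1\le j\le T$. We have
\[
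\hat H_j-t_j\hat H_{j+1}
=(1-t_j)\beta d+3s_j\big(\psi(\cdot,v_{j-1})-\psi(\cdot,v_j)\big).
\]
Compare the values at $x$ and at $v_j$, and use $t_j\le1$ and
$\hat b_{j+1}\ge0$:
\begin{equation}\label{wstep}
\hat b_j(x)+t_j\hat b_{j+1}(v_j)
\le\hat b_{j+1}(x)+\beta D+3s_j\theta(x;v_{j-1},v_j).
\end{equation}
Apply Lemma~\ref{lem:log} with $y=v_{j-1}$, $z=v_j$ and the integer $m=1/s_j$.
Here $2^{-m}=s_{j-1}\le t_{j-1}$. The induction hypothesis at the points $x$
and $v_j$ gives
\[
\beta V[y](x)+2^{-m}\beta V[z](y)\le2\hat b_j(x)+\Delta,\qquad
\beta V[y](z)\le\Delta .
\]
Also $\beta V[z](x)\le\hat b_j(x)$. Since $s_j\le1$ and $\beta\ge152L$,
\[
3s_j\theta(x;v_{j-1},v_j)
\le\frac L\beta\Big(\frac{27}2\hat b_j(x)+9\Delta\Big)+48LD+12\delta
\le\frac12\hat b_j(x)+\frac\Delta8+\frac{\beta D}3+12\delta .
\]
Substitute this into \eqref{wstep}. As
$\frac43\beta D+12\delta\le\frac38\Delta$, we obtain
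\[
\hat b_j(x)+2t_j\hat b_{j+1}(v_j)\le2\hat b_{j+1}(x)+\Delta ,
\]
which implies \eqref{warm}.

Finally, $t_T=\frac12$. Add \eqref{warm} for $j=T$ at the point $x$, the same
inequality at the point $w_1$, and $\beta V[w_1](x)\le b_1(x)$. The sum is the
claim.
\end{proof}

It remains to verify the assumption of Lemma~\ref{lem:main} in the two cases of
the theorem.

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Since $H_1=\beta d+3\psi_0$, we have
\[
3(\psi_0(x)+a_0)=b_1(x)-\beta d(x)+\beta d(w_1)\le b_1(x)+\beta D .
\]
Together with $\psi_1=\psi_0+a_0-\theta_1$, this gives
$3C_1\ge2b_1-\beta D+3\theta_1$. So Lemma~\ref{lem:warm} implies
\[
\beta W(x;w_0,w_1)
\le\tfrac92\big(C_1(x)+|\theta_1(x)|\big)+\tfrac{19}2\beta D+64\delta .
\]
By \eqref{two} with $M=171/2$,
\[
81|\theta_1(x)|\le\tfrac92C_1(x)+\tfrac{19}2\beta D+235\delta .
\]
Hence Lemma~\ref{lem:main} applies with $\lambda_1=3\beta D+53\delta$, and
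\[
E_N\le\frac{4\beta D+53\delta+38(N-1)\delta}{2N}\le\frac{2\beta D}N+27\delta .
\]

(b) Now $w_0=z_0$, and $H_1=\beta d+3\psi_0$ gives
\[
\beta V[w_0](x)+b_1(w_0)=b_1(x)-3\psi_0(x).
\]
At $x=w_1$ this shows that $\beta V[w_0](w_1)\le3a_0$. Therefore
\[
\beta W(x;w_0,w_1)\le2b_1(x)-3\psi_0(x)+3a_0
\le3\big(C_1(x)-\theta_1(x)\big)+6a_0 .
\]
By \eqref{two} with $M=57$, we get
$54|\theta_1(x)|\le3C_1(x)+6a_0+114\delta$. Since $a_0\le G$,
Lemma~\ref{lem:main} applies with $\lambda_1=2G+38\delta$ and gives the stated
bound.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

The upper bound follows from Theorem~\ref{th:local}(a) and
Theorem~\ref{th:main}(a), with $\beta=152\cdot72L$ and $T=\log^*(G/(LD))$.

For the lower bound, note that multiplying $d$ and $g$ by positive constants
makes $L$ and $D$ arbitrary. It preserves the ratios of $G$ and of the gap
\eqref{VI} to $LD$. Fix $N\ge0$ and put $n=N+1$. We denote the queries of a
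deterministic method by $y^1,\dots,y^N$ and its output by $y^n$.

The first lemma is the classical Euclidean bound (cf.\ \cite{nem92,ox}). We
include its short proof to record the value of $G$.

\begin{lemma}\label{lem:euclid}
If $G\ge LD$, there is a set-up in which every deterministic method with $N$
evaluations leaves a gap of at least $LD/(N+1)$ for some admissible operator.
\end{lemma}

\begin{proof}
Let $Q$ be the unit ball of $\R^{2n}$, $d=\frac12\|\cdot\|_2^2$ and $z_0=0$.
For orthonormal $e_1,\dots,e_n$ put
\[
g(x)=\frac12\sum_{j=1}^{n-1}\big(\la e_{j+1},x\ra e_j-\la e_j,x\ra e_{j+1}\big)
-\frac{e_1}{2\sqrt n}.
\]
The linear part is skew-symmetric with norm at most $1$. So $g$ is admissible
with $L=1$ and $D=G=\frac12$. After seeing $y^k$, choose $e_k$ orthogonal to
$y^1,\dots,y^k$ and $e_1,\dots,e_{k-1}$. Then $g(y^k)$ depends only on
$e_1,\dots,e_k$, so the answers are consistent with the final operator. For
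$u=n^{-1/2}\sum_je_j$ we have $g(u)=-e_n/(2\sqrt n)$. Hence
$\la g(u),y^n-u\ra=1/(2n)=LD/(N+1)$.
\end{proof}

In the second lemma the operator is hidden in coordinates of a simplex that
carry little mass. This device is also used in \cite{ao}.

\begin{lemma}\label{lem:tower}
If $G\ge\tau_{3N+5}LD$, there is a set-up in which every deterministic method
with $N$ evaluations leaves a gap greater than $LD$ for some admissible
operator.
\end{lemma}

\begin{proof}
\emph{The set-up.} Put $K_n=n+5$, and $K_{j-1}=e^{4K_j}$ for $j=n,\dots,1$. We
have $K_n\le\tau_{n+2}$ and $e^{4K}\le2^{2^K}$ for $K\ge6$. Hence
$K_0\le\tau_{3n+2}=\tau_{3N+5}$. For $1\le j\le n$ and $s\in[0,1]$ let
\[
\eta_j=e^{-K_j},\qquad \ell_j(s)=-\ln\big(1-(1-\eta_j)s\big),\qquad
\phi_j(s)=\frac{s^2}2+\frac{\ell_j(s)}{K_j}.
\]
Direct computation gives
\[
\phi_j(0)=0,\qquad \phi_j(1)=\tfrac32,\qquad
0\le\phi_j'\le\frac1{\eta_j},\qquad
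\phi_j''=1+\frac{(\ell_j')^2}{K_j}.
\]
Let $Q$ be the product of $n$ copies of
$\{s\in\R_+^{n+1}:\sum_is_i\le1\}$. Write $x_{j,i}$ for coordinate $i$ of block
$j$. Take $d(x)=\sum_{j,i}\phi_j(x_{j,i})$ and $z_0=0$. By convexity,
$\phi_j(s)\le\frac32s$. So $V[z_0](x)\le d(x)\le\frac32n=:D$.

\emph{The operators.} Let $\chi(t)$ equal $0$ for $t\le1$, $(t-1)^2/4$ for
$1\le t\le3$, and $t-2$ for $t\ge3$. Then $\chi\in C^1$ and $0\le\chi'\le1$.
Given indices $i_1,\dots,i_n$, define
\begin{gather*}
B_1(x)=\tfrac12\sqrt{K_0},\qquad
B_{j+1}(x)=\frac{\chi\big(\ell_j(x_{j,i_j})\big)}{\sqrt{K_j}}\quad(1\le j<n),\\
g_{j,i}(x)=\phi_j'(x_{j,i})-\mathbf 1_{\{i=i_j\}}B_j(x).
\end{gather*}
Since $|\partial B_{j+1}/\partial x_{j,i_j}|\le\sqrt{\phi_j''(x_{j,i_j})}$ and
$\phi_{j+1}''\ge1$, the Cauchy--Schwarz inequality gives
\[
\big|\la(\nabla g(x)-\nabla^2d(x))a,b\ra\big|\le\|a\|_x\|b\|_x .
\]
So $g$ is monotone and satisfies \eqref{local} with $L=2$. Thus $LD=3n$. The
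initial gap is at most $B_1\le\tau_{3N+5}LD$, so $g$ is admissible.

\emph{The choice of indices.} A point of $Q$ has at most one coordinate greater
than $\frac12$ in each block. So, after seeing $y^k$, we can choose $i_k$ such
that $y^l_{k,i_k}\le\frac12$ for all $l\le k$. If $x_{j,i_j}\le\frac12$, then
$\ell_j(x_{j,i_j})\le\ln2<1$ and $B_{j+1}(x)=0$. Consequently $B_j(y^k)=0$ for
all $j>k$. Hence $g(y^k)$ depends only on $i_1,\dots,i_k$, and the answers are
consistent with the final operator.

\emph{The gap.} Let $w=y^n$, and let $j$ be the smallest index with
$1-w_{j,i_j}>\eta_j$. It exists because $w_{n,i_n}\le\frac12$. If $j>1$, then
\[
\ell_{j-1}(w_{j-1,i_{j-1}})\ge-\ln(2\eta_{j-1})\ge K_{j-1}-1,
\]
so $B_j(w)\ge(K_{j-1}-3)/\sqrt{K_{j-1}}\ge\frac12\sqrt{K_{j-1}}$. Thus for
every possible value of $j$, including $j=1$,
\[
B_j(w)\ge\tfrac12\sqrt{K_{j-1}}=\tfrac12e^{2K_j}>\phi_j'(1).
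\]
Let $u$ be obtained from $w$ by replacing block $j$ with the $i_j$-th unit
vector. Then $B_j(u)=B_j(w)$, and $g_{j,i}(u)=\phi_j'(0)\ge0$ for $i\ne i_j$.
Therefore
\[
\la g(u),w-u\ra\ge\big(B_j(w)-\phi_j'(1)\big)(1-w_{j,i_j})
\ge\tfrac12e^{K_j}-1\ge\tfrac12e^{n+5}-1>3n=LD .\qedhere
\]
\end{proof}

To finish, let $\mathcal N=\mathcal N(\e,L,D,G)$ with $2\e\le LD\le G$.
Lemma~\ref{lem:euclid} gives $\mathcal N\ge LD/\e-1\ge LD/(2\e)\ge1$.
Lemma~\ref{lem:tower} gives $G/(LD)<\tau_{3\mathcal N+5}$, so
$\log^*(G/(LD))\le3\mathcal N+5\le8\mathcal N$. The lower bound of
Theorem~\ref{th:lower} follows with $c=1/10$. \qed

\end{document}
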